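# Optimal Finite Differences for Directional Derivatives at Every Evaluation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-difference score matching rests on a theorem of Pang et al.: $T+1$ function values determine a $T$-th order directional derivative up to $o(\epsilon)$. That theorem leaves open where to place the nodes, how accurate the result can be when the values are inexact, and what further evaluations can gain. We answer these questions for every order $T$, smoothness $r>T$ and budget $n$. We find the exact minimax error over all deterministic algorithms, including adaptive and nonlinear ones. It is attained by one parallel formula whose nodes are the extrema of a Chebyshev perfect spline. We then show that every method with $O(r)$ evaluations loses a factor exponential in $Q=\min(T,r-T)$. Reducing this loss to an absolute constant takes $\Theta(r\log(1+Q))$ evaluations. As an application, we obtain the optimal accuracy for the sliced score matching loss, including its leading constant.

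## 1 Introduction

Score matching [10] and its sliced variant [25] train an unnormalized density by optimizing derivatives of its logarithm. Nested automatic differentiation is costly and sequential, so Pang et al. [17] replace it by finite differences (FD). Their main theorem gives a family of formulas that use $T+1$ parallel evaluations and approximate a $T$-th order directional derivative with error $o(\epsilon)$, where $\epsilon$ is the step.

No linear formula on $T+1$ real nodes has a higher order [20]. The order alone, however, does not decide the attainable accuracy. Function values carry errors, and shrinking the step amplifies them. Optimal formulas for this trade-off have been studied at the two ends of the budget range: the fewest evaluations possible [1, 2], and unlimited evaluations [16, 26].

This paper treats every budget. Theorem 1 gives the optimal nodes, weights and step, together with the exact error. Theorem 2 bounds that error from both sides, uniformly in $T$, $r$ and $n$. The gain over the formulas of [17] is unbounded in $T$:

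- With a bounded $(T+2)$-th derivative, $O(T)$ optimal evaluations reduce the worst-case error of every formula in that family by a factor of order at least $T$.
- With a bounded $2T$-th derivative, $O(T\log T)$ optimal evaluations beat every deterministic method with $O(T)$ evaluations by a factor exponential in $T$.

All proofs are in Appendix A.

## 2 Background

### 2.1 Finite-difference score matching

Let $\mathcal L:\mathbb R^d\to\mathbb R$, let $u$ be a unit vector, and write $\partial_u^T\mathcal L(x)$ for the $T$-th derivative of $t\mapsto\mathcal L(x+tu)$ at $0$. For $\mathcal L=\log\widetilde p_\theta$, sliced score matching (SSM) minimizes the expectation over $x$ and $u$ of

$$\mathcal J(x,u)=\partial_u^2\mathcal L(x)+\tfrac12\big(\partial_u\mathcal L(x)\big)^2. \tag{1}$$

Theorem 1 of [17] takes any $\lceil T/2\rceil$ distinct positive numbers $\alpha_k$. It combines the values $\mathcal L(x\pm\alpha_k\epsilon u)$, and also $\mathcal L(x)$ when $T$ is even. The result is $\partial_u^T\mathcal L(x)+o(\epsilon)$ whenever $\mathcal L$ is $T+1$ times differentiable at $x$.

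### 2.2 Differentiation from inexact values

Fix integers $1\le T<r$ and put

$$N=r-T,\qquad Q=\min(T,N),\qquad n_0=\max(r-1,T+1).$$

Let $W^r$ be the space of $C^{r-1}$ functions on $\mathbb R$ with Lipschitz $(r-1)$-th derivative, and let $\|\cdot\|$ be the essential supremum norm. The class $\mathcal F_r(M)$ consists of the functions $\mathcal L$ whose restriction $g$ to every unit-speed line lies in $W^r$ and satisfies $\|g^{(r)}\|\le M$.

A query at $y\in\mathbb R^d$ returns a value $\widehat{\mathcal L}(y)$ within $\delta$ of $\mathcal L(y)$. Here $M,\delta>0$. An *algorithm* makes at most $n$ queries and outputs an estimate of $\partial_u^T\mathcal L(x)$. It is deterministic, but it may choose its queries adaptively anywhere in $\mathbb R^d$ and process the answers arbitrarily. Let $E_n$ be the infimum over algorithms of the worst-case error over $\mathcal F_r(M)$ and all admissible answers.

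Our benchmark is Kolmogorov's inequality [13]. For bounded $g\in W^r$,

$$\|g^{(T)}\|\le\Lambda_\infty\|g\|^{N/r}\|g^{(r)}\|^{T/r}, \tag{2}$$

and the best constant $\Lambda_\infty=\Lambda_\infty(T,r)$ lies in $[1,\pi/2]$.

## 3 Optimal approximation of directional derivatives

We first introduce the splines that generate the optimal formulas. We then state the formulas and determine how their error depends on the budget.

### 3.1 Oscillating perfect splines

A *perfect spline* of degree $r$ with knots $\eta_1<\dots<\eta_m$ is a function $f\in W^r$ such that $f^{(r)}$ takes the values $\pm1$ and changes sign exactly at the knots. By Rolle's theorem it has at most $r+m$ distinct zeros.

For $n\ge r-1$ put $m=n-r+1$. Let $\mathcal O_n$ be the set of perfect splines of degree $r$ with $m$ knots, with $f^{(r)}=1$ near $+\infty$, and with the maximal number $n+1$ of zeros. For such an $f$, every application of Rolle's theorem is tight. So all zeros of $f,\dots,f^{(r-1)}$ are simple, and for $0\le k\le r-1$ the function $f^{(k)}$ has exactly $n-k$ local extrema $\xi_{k,1}<\dots<\xi_{k,n-k}$. They satisfy

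$$\xi_{k,j}<\xi_{k+1,j}<\xi_{k,j+1},\qquad \operatorname{sgn}f^{(k)}(\xi_{k,j})=e_{k,j}:=(-1)^{n-k-j+1}. \tag{3}$$

We write $t_i=\xi_{0,i}$, and note that $\xi_{r-1,j}=\eta_j$.

Associate with $f$ the $(n+1)$-dimensional space and the cone

$$\mathcal V=\operatorname{span}\{1,t,\dots,t^{r-1},(t-\eta_1)_+^{r-1},\dots,(t-\eta_m)_+^{r-1}\},$$

$$\mathcal C=\mathcal V+\{g\in W^r: f^{(r)}g^{(r)}\ge0\text{ a.e.}\}.$$

For $s\in\mathcal V+W^r$ define $D_{k,j}s=e_{k,j}s^{(k)}(\xi_{k,j})$. At a knot, $s^{(r-1)}$ means the average of its two one-sided limits. Observe that $f'\in\mathcal V$ and that $D_{k,j}f'=0$ for all $k,j$.

**Lemma 1.** *(Propagation of signs) Let $f\in\mathcal O_n$. If $s\in\mathcal C$ and $D_{0,i}s\ge0$ for all $i$, then $D_{k,j}s\ge0$ for all $k,j$. Moreover, $s\mapsto(s(t_i))_{i\le n}$ maps $\mathcal V$ onto $\mathbb R^n$, with kernel $\mathbb Rf'$.*

**Lemma 2.** *(Existence and monotonicity) There is exactly one $S_n\in\mathcal O_n$ with $t_1=0$ and $|S_n(t_i)|=1$ for all $i$. For $n\ge n_0$, the numbers*

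$$\Lambda_n=\Lambda_n(T,r):=\min_{1\le j\le n-T}\big|S_n^{(T)}(\xi_{T,j})\big|$$

*are nonincreasing in $n$.*

The function $S_n$ is the classical Chebyshev perfect spline [12, 27]. We reprove its existence because the same argument gives the monotonicity.

### 3.2 The optimal FD decomposition

Take $f=S_n$, and let $\xi=\xi_{T,j}$ attain the minimum defining $\Lambda_n$. By Lemma 1 there are unique weights $\beta_i$ with

$$s^{(T)}(\xi)=\sum_{i=1}^n\beta_i\,s(t_i)\qquad\text{for all }s\in\mathcal V. \tag{4}$$

Set $\gamma_i=t_i-\xi$. These nodes and weights depend only on $(T,r,n)$.

**Theorem 1.** *(Optimal estimator for every budget) If $n<n_0$, then $E_n=\infty$. If $n\ge n_0$, then in every dimension*

$$E_n=\Lambda_n\,M^{T/r}\,\delta^{1-T/r}.$$

*This error is attained by*

$$\frac1{\epsilon^T}\sum_{i=1}^n\beta_i\,\widehat{\mathcal L}(x+\gamma_i\epsilon u) \tag{5}$$

*with $\epsilon=(\delta/M)^{1/r}$. With exact values, (5) equals $\partial_u^T\mathcal L(x)+o(\epsilon^{N-1})$ as $\epsilon\to0$, for every $\mathcal L$ that is $r-1$ times differentiable at $x$.*

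In particular, nothing is lost by making all evaluations in parallel and on one line.

**Remark.** The setting of [17] corresponds to $r=T+2$ and $n=T+1$. Up to translation, $S_n$ is then the Chebyshev polynomial $\cos(r\arccos(t/a))$ with $a=(2^{r-1}r!)^{1/r}$. Formula (5) becomes the formula of [17] with $\alpha_k=a\cos(k\pi/r)$. The leading terms of the polynomial are $(t^r-\frac r4a^2t^{r-2})/r!$, so

$$\Lambda_{T+1}(T,T+2)=\frac{a^2}{4(T+1)}\sim\frac{T}{e^2}\qquad(T\to\infty). \tag{6}$$

No choice of $\alpha_k$ and $\epsilon$ in [17] does better than (6).

### 3.3 Efficiency as a function of the budget

To estimate $\Lambda_n$ we compare it with a local version of (2):

$$\Omega(L)=\sup\big\{|g^{(T)}(0)|:\ g\in W^r,\ \|g^{(r)}\|\le1,\ |g|\le1\text{ on }[-L,L]\big\}.$$

From now on, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Lemma 3.** *(Local Kolmogorov inequality) We have*

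$$\tfrac14\exp\big(cQe^{-9L/r}\big)\le\Omega(L)\le C\exp\big(2Qe^{-cL/r}\big).$$

*The lower bound holds for all $L>0$, and the upper bound for $L\ge Cr$.*

**Theorem 2.** *(Accuracy against budget) The constants $\Lambda_n$ converge to $\Lambda_\infty$, and*

$$\tfrac14\exp\big(cQe^{-Cn/r}\big)\le\Lambda_n\le C\exp\big(2Qe^{-cn/r}\big).$$

*The lower bound holds for all $n\ge n_0$, and the upper bound for $n\ge Cr$. Consequently, for each sufficiently large fixed $A$, the least $n$ with $\Lambda_n\le A\Lambda_\infty$ is $\Theta\big(r\log(1+Q)\big)$, uniformly in $T$ and $r$.*

For $r=T+2$ we have $Q\le2$, so $O(T)$ evaluations replace the factor (6) by an absolute constant. For $r=2T$ we have $Q=T$. Then every algorithm with $O(T)$ evaluations, including the higher-order formulas mentioned in [17], loses a factor exponential in $T$. Formula (5) with $O(T\log T)$ nodes loses only a constant.

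## 4 Application to sliced score matching

Although the loss (1) is nonlinear in $\mathcal L$, its optimal accuracy is governed by the same constant.

**Corollary 1.** *(Optimal FD-SSM loss) Fix $n\ge r\ge3$ and $M,G>0$. Over all $\mathcal L\in\mathcal F_r(M)$ with $|\partial_u\mathcal L(x)|\le G$, the minimax error for computing $\mathcal J(x,u)$ from $n$ queries is*

$$\big(\Lambda_n(2,r)+o(1)\big)\,M^{2/r}\delta^{1-2/r}\qquad(\delta\to0).$$

*It is attained asymptotically by using (5) for the second derivative, and polynomial interpolation at $r$ of the same nodes for the first.*

Both formulas annihilate constants, so the partition function cancels.

At low smoothness the gain is modest. For $T=2$ and $r=4$, (6) gives $\Lambda_3=2/\sqrt3\approx1.155$, while $\Lambda_\infty=\sqrt{6/5}\approx1.095$. Up to translation and scaling,

$$S_4(t)=t^3|t|-\tfrac43(1-q)t^3+4q^2t,\qquad q=\tfrac{\sqrt{10}-2}{6},$$

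which gives $\Lambda_4\approx1.126$. Thus the three-point second difference of [17], with its best step, is within six percent of every deterministic algorithm on $\mathcal F_4(M)$.

## 5 Related work

The closest work on the choice of nodes is by Ash and Jones [2] and by Ash, Janson and Jones [1], who optimize formulas of the highest order that a given number of evaluations allows. This corresponds to our smallest budget $n=r-1$. We have not been able to consult the full text of [1], and we claim no novelty for that case. Kallioniemi [11] connects optimal differentiation with the Landau problem on an interval. At the other end, Stechkin [26] and Micchelli [16] study optimal differentiation with no limit on the number of values. To our knowledge, the solution with free nodes at every finite budget and the $r\log(1+Q)$ law are new.

Several of our tools are classical.

- Chebyshev perfect splines go back to Tikhomirov [27], Schoenberg and Cavaretta [21], and Karlin [12]. Pinkus [18] uses perfect splines for the pointwise Landau problem, of which $\Omega(L)$ is an instance.
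- Lemma 1 is a zero-counting comparison of the kind used in [18] and [22, Lemma 2.3].
- Parametrization by critical values is due to Davis [6] for polynomials. Monotone dependence on critical values is a theme of [4, 5].
- The reduction to linear methods is standard in optimal recovery [15].
- The cutoffs in Lemma 3 follow [9, §1.3]. Localizing (2) by a cutoff is a known route to inequalities of Gorny–Cartan type [8, 19], whose usual constants grow exponentially with the order. Lemma 3 determines how long the interval must be for this growth to disappear.

Recent work on noisy derivative-free optimization analyzes or tunes the step of a given formula [3, 23]. Stochastic noise [14] and randomized estimators with exact values [24] are different models, and our lower bounds do not address them. Weights for prescribed nodes in the polynomial case can be computed as in [7, 20].

## 6 Conclusion

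For every order, smoothness and budget, an optimal deterministic method for a directional derivative is an FD formula on the extrema of a Chebyshev perfect spline. Its error comes within an absolute constant of the unlimited-budget error after $\Theta(r\log(1+Q))$ evaluations. We have not optimized the absolute constants in Theorem 2. We have also not determined in general which of the $n-T$ extrema attains the minimum defining $\Lambda_n$.

## Appendix A. Proofs

A function *alternates at $q$ points* if it takes nonzero values of alternating sign at $q$ increasing points. If a locally Lipschitz function alternates at $q$ points, its derivative alternates at $q-1$ points, with the same final sign. If the function also has compact support, its derivative alternates at $q+1$ points. In both cases the new points can be chosen outside any finite set.

### A.1 Proof of Lemma 1

Put $\sigma=f^{(r)}$, $\eta_0=-\infty$ and $\eta_{m+1}=\infty$. On $(\eta_l,\eta_{l+1})$ we have $\sigma=(-1)^{m-l}$, and $\sigma h^{(r-1)}$ is nondecreasing there for every $h\in\mathcal C$.

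We pass from level $k$ to level $k+1$. Replacing $s$ by $s+\lambda f\in\mathcal C$ and letting $\lambda\downarrow0$ afterwards, we may assume that $D_{k,j}s>0$ for all $j$.

*Case $k\le r-3$.* Suppose $D_{k+1,j}s<0$, and let $\xi=\xi_{k+1,j}$. Since $f^{(k+1)}(\xi)\ne0$, there is $\tau$ such that $h=s+\tau f'$ satisfies $h^{(k)}(\xi)=0$. Then $h\in\mathcal C$, and every $D_{k',j'}$ has the same value on $h$ as on $s$.

The sign of $h^{(k+1)}(\xi)$ is $-e_{k+1,j}=e_{k,j}$. So $h^{(k)}$ has sign $-e_{k,j}$ just left of $\xi$ and sign $e_{k,j}$ just right of it. Together with the points $\xi_{k,i}$, this gives alternation at $n-k+2$ points, ending with a negative value.

Hence there are points $x_0<\dots<x_{m+1}$, none of them a knot, at which $h^{(r-1)}(x_i)$ has sign $(-1)^{m-i}$. Let $i$ be the largest index with $x_i>\eta_i$. Then $i\le m$, and both $x_i$ and $x_{i+1}$ lie in $(\eta_i,\eta_{i+1})$. But $\sigma h^{(r-1)}$ is positive at $x_i$ and negative at $x_{i+1}$, a contradiction.

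*Case $k=r-2$.* The knot $\eta_j$ is the midpoint of $[a,b]=[\xi_{r-2,j},\xi_{r-2,j+1}]$. The function $e_{r-1,j}s^{(r-1)}$ is nondecreasing on $(a,\eta_j)$ and nonincreasing on $(\eta_j,b)$. Therefore

$$0\le D_{r-2,j}s+D_{r-2,j+1}s=\int_a^b e_{r-1,j}\,s^{(r-1)}\le(b-a)\,D_{r-1,j}s.$$

This proves the first assertion.

Now let $s\in\mathcal V$ vanish at all $t_i$. Applying the first assertion to $\pm s$ gives $D_{k,j}s=0$ for all $k,j$. At level $r-1$ this says that $s^{(r-1)}=\tau\sigma$ for a constant $\tau$. So $s-\tau f'$ is a polynomial of degree at most $r-2$. Its $k$-th derivative vanishes at $\xi_{k,1}$ for each $k\le r-2$, so it is zero. The kernel is therefore $\mathbb Rf'$, and surjectivity follows from $\dim\mathcal V=n+1$. ∎

### A.2 Proof of Lemma 2

Every $f\in\mathcal O_n$ has the form

$$f(t)=P(t)+\frac1{r!}\Big[(-1)^mt^r+2\sum_{l=1}^m(-1)^{m-l}(t-\eta_l)_+^r\Big],\qquad\deg P<r.$$

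The coefficients of $P$ and the knots identify $\mathcal O_n$ with an open subset of $\mathbb R^{n+1}$. Differentiation in these parameters identifies the tangent space with $\mathcal V$. We show that

$$\Theta(f)=\big(t_1,|f(t_1)|,\dots,|f(t_n)|\big)$$

is a $C^1$ diffeomorphism onto $\mathbb R\times(0,\infty)^n$.

**Local invertibility.** Each $\xi_{k,j}$ is a simple zero or a knot, so it is a $C^1$ function of the parameters. Along a tangent vector $s\in\mathcal V$,

$$\mathrm d\big|f^{(k)}(\xi_{k,j})\big|=D_{k,j}s. \tag{7}$$

For $k\le r-2$ this holds because $f^{(k+1)}(\xi_{k,j})=0$. For $k=r-1$, differentiate the two adjacent polynomial pieces and average.

By Lemma 1, a vector in the kernel of $\mathrm d\Theta$ has the form $\tau f'$. It moves $t_1$ with velocity $-\tau$, so $\tau=0$.

**Properness.** We use two observations.

(a) An interval on which $|f|\le H$ has length bounded in terms of $H,m,r$. Indeed, on a subinterval of at least $1/(m+1)$ of its length, $f$ is a polynomial with leading coefficient $\pm1/r!$.

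(b) If $f(t_1)$ stays bounded, and a fixed bounded interval contains the knots and all $\xi_{k,1}$, then the parameters stay bounded. To see this, integrate $f^{(r)}$ repeatedly, using $f^{(k+1)}(\xi_{k,1})=0$ for $k\le r-2$.

Suppose that $\Theta(f)$ stays in a compact set along a sequence. By (a), $[t_1,t_n]$ stays bounded. By (b), the parameters and the $t_i$ converge along a subsequence. The limit is a perfect spline with at most $m$ knots. It alternates at the limits of the $t_i$ and keeps its signs near $\pm\infty$, so it has $n+1$ zeros. It therefore has exactly $m$ knots and lies in $\mathcal O_n$.

Thus $\Theta$ is a proper local diffeomorphism with connected target. All its fibres have the same finite size.

**The fibres are single points.** We use induction on $m$. For $m=0$, a polynomial in the fibre over $(0,1,\dots,1)$ equioscillates at $r+1$ points of the interval $\{|f|\le1\}$. It is the Chebyshev polynomial of that interval. The leading coefficient and the condition $t_1=0$ determine the interval, so this fibre is one point.

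For $m\ge1$, consider the fibre over $(0,1,\dots,1,H)$. By (a), $t_{n-1}$ is bounded independently of $H$. If $\eta_m\le t_{n-1}$, then (b) bounds the parameters, and hence $H$. So for large $H$ we have $\eta:=\eta_m>t_{n-1}$.

The function $2(t-\eta)_+^r/r!-f$ then lies in $\mathcal O_{n-1}$, has critical values $\pm1$, and has its first critical point at $0$. By induction,

$$f=f_\eta:=\frac{2(t-\eta)_+^r}{r!}-S_{n-1}.$$

For $\eta>t_{n-1}$, the quantity $H(\eta)=-\min_{t\ge t_{n-1}}f_\eta(t)$ is continuous and tends to infinity. It is strictly increasing, because the minimum is attained to the right of $\eta$. Also $f_\eta\in\mathcal O_n$ once $\eta$ exceeds the last zero of $S_{n-1}$. So the fibre is one point for large $H$. Hence $\Theta$ is a diffeomorphism, and $S_n$ exists and is unique.

**Monotonicity.** Take $\eta$ so large that $H(\eta)\ge1$ and all zeros of $S_{n-1}$ lie to its left. The first $n-1-T$ extrema of $f_\eta^{(T)}$ are then those of $-S_{n-1}^{(T)}$. Lower the last coordinate of $\Theta$ from $H(\eta)$ to $1$, which deforms $f_\eta$ into $S_n$. By (7) and Lemma 1, none of the numbers $|f^{(T)}(\xi_{T,j})|$ increases along the way. Thus $\Lambda_n\le\Lambda_{n-1}$. ∎

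### A.3 Proof of Theorem 1

The $o(\epsilon^{N-1})$ statement follows from Taylor's formula, since (4) is exact on polynomials of degree less than $r$. For the rest, divide values by $\delta$ and lengths by $(\delta/M)^{1/r}$, so that $M=\delta=1$.

**Upper bound.** Let $g(t)=\mathcal L(x+(t-\xi)u)$, and let $y_i$ be the answers, so that $|y_i-g(t_i)|\le1$. Choose $s\in\mathcal V$ with $s(t_i)=y_i$. Both functions $S_n\pm(g-s)$ satisfy the hypothesis of Lemma 1. Hence

$$\Big|g^{(T)}(\xi)-\sum_i\beta_iy_i\Big|=\big|(g-s)^{(T)}(\xi)\big|\le\big|S_n^{(T)}(\xi)\big|=\Lambda_n. \tag{8}$$

**Lower bound.** A *stencil* consists of arbitrary nodes $\gamma_1<\dots<\gamma_p$ and nonzero weights $\beta_i$ such that

$$Rg=g^{(T)}(0)-\sum_i\beta_ig(\gamma_i)$$

vanishes on polynomials of degree less than $r$. Necessarily $p\ge T+1$, since otherwise a monic polynomial of degree $T$ vanishes at all nodes. Taylor's formula gives $Rg=\int Kg^{(r)}$, where

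$$K(y)=\frac{(-y)_+^{N-1}}{(N-1)!}-\sum_i\beta_i\frac{(\gamma_i-y)_+^{r-1}}{(r-1)!}.$$

The kernel $K$ vanishes outside the convex hull $I$ of $0$ and the nodes. The *cost* of the stencil is $\sum|\beta_i|+\int|K|$.

*Step 1: reduction to stencils.* Run any algorithm with all answers equal to zero. Let $z_i$ be its queries and $\gamma_i=u^\top(z_i-x)$. If $\|g^{(r)}\|\le1$ and $|g(\gamma_i)|\le1$ for all $i$, then both functions $z\mapsto\pm g(u^\top(z-x))$ lie in $\mathcal F_r(1)$ and are consistent with these answers. So the error is at least

$$\Phi=\sup\{g^{(T)}(0):\ \|g^{(r)}\|\le1,\ |g(\gamma_i)|\le1\text{ for all }i\}.$$

If $\Phi<\infty$, the Hahn–Banach theorem in $\ell_\infty^n\oplus_\infty L^\infty$ gives

$$g^{(T)}(0)=\sum_i\beta_ig(\gamma_i)+\varphi(g^{(r)}),\qquad\sum_i|\beta_i|+\|\varphi\|_{(L^\infty)^*}=\Phi.$$

This yields a stencil with at most $n$ nodes and cost at most $\Phi$. It remains to show that such a stencil exists only if $n\ge n_0$, and that its cost is at least $\Lambda_n$.

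*Step 2: a cheapest stencil exists.* Take a minimizing sequence among stencils with at most $n$ nodes. Pass to a subsequence along which the weights converge, the nodes converge in $[-\infty,\infty]$, and $\int|K|\to B$. Discard infinite nodes, merge equal ones, and drop zero weights. The resulting functional $R$ satisfies $|Rg|\le B\|g^{(r)}\|$ for $g\in C_c^\infty$.

Let $F$ be smooth with $F^{(r)}$ compactly supported, and let $\chi\in C_c^\infty$ equal $1$ near $0$. Then

$$\|(F\chi(\cdot/L))^{(r)}\|\le\|F^{(r)}\|+O(1/L)\qquad(L\to\infty). \tag{9}$$

So $|RF|\le B\|F^{(r)}\|$. It follows that $R$ annihilates polynomials of degree less than $r$, and that its kernel has $L^1$ norm at most $B$. Fix this cheapest stencil, with $p\le n$ nodes.

*Step 3: $K\ne0$ almost everywhere on $I$.* Otherwise $K$ vanishes on an open subinterval of $I$ that contains neither $0$ nor a node. By reflection we may assume that it lies to the right of $0$. The sum of $\beta_i(\gamma_i-y)^{r-1}$ over the nodes to its right is then the zero polynomial in $y$. Deleting those nodes leaves a stencil whose kernel is a truncation of $K$. Its cost is strictly smaller, a contradiction.

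*Step 4: counting signs.* Let $K$ have $\nu$ sign changes in $I$. Then $K^{(N-1)}$ alternates at $\nu+N$ nonzero points. Add one point on each side of $I$. The $\nu+N+1$ successive increments of $K^{(N-1)}$ alternate in sign. Discard the increment whose interval contains $0$, together with one neighbour. The remaining ones still alternate.

Each remaining increment is an integral of the nonzero, compactly supported function

$$\rho(y)=(-1)^{N+1}\sum_i\beta_i\frac{(\gamma_i-y)_+^{T-1}}{(T-1)!}.$$

So $\rho$ alternates at $\max(1,\nu+N-1)$ points, and the step function $\rho^{(T-1)}$ alternates at $\max(T,\nu+r-2)$ points. Its jumps are the $\beta_i$, up to a common sign. Hence

$$(\beta_i)\text{ has an alternating subsequence of length }\nu+r-1. \tag{10}$$

In particular $p\ge r-1$, and so $n\ge p\ge n_0$.

*Step 5: moving the nodes.* Extend $\sigma=\operatorname{sgn}K$ from $I$ to $\mathbb R$ without further sign changes, and choose $F$ with $F^{(r)}=\sigma$. Consider a stencil $(\tilde\gamma,\tilde\beta)$ at small distance $\lambda$ from ours.

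Its kernel satisfies $\|\tilde K-K\|=O(\lambda)$ and is supported within distance $\lambda$ of $I$. Thus $|\tilde K|-\sigma\tilde K$ is $O(\lambda)$, and by Step 3 it is nonzero only on a set of measure $o(1)$. The cost of the new stencil is therefore

$$F^{(T)}(0)+\sum_i\tilde\beta_i\big(\operatorname{sgn}\beta_i-F(\tilde\gamma_i)\big)+o(\lambda).$$

The $r$ exactness constraints have independent gradients in $(\gamma,\beta)$. Indeed, a dependence would give a nonzero polynomial of degree less than $r$ with $p$ double zeros, whereas $2p\ge r$. By the Lagrange multiplier rule there is a polynomial $P$ of degree less than $r$ such that $f=F+P$ satisfies

$$f(\gamma_i)=\operatorname{sgn}\beta_i,\qquad f'(\gamma_i)=0\qquad(1\le i\le p).$$

*Step 6: identification.* The function $f'$ is a perfect spline of degree $r-1$ with $\nu$ knots, so $p\le\nu+r-1$. By (10), equality holds and the weights alternate. The $\gamma_i$ are then all the zeros of $f'$, and they are simple. So $f$ has a zero between any two consecutive nodes, and one beyond each extreme node. By Lemma 2, $\pm f$ is a translate of $S_p$.

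The cost of the stencil equals

$$\sum_i\beta_if(\gamma_i)+\int Kf^{(r)}=f^{(T)}(0).$$

For small $|\tau|$ we have $|f(\gamma_i+\tau)|\le1$, and hence

$$f^{(T)}(\tau)=\sum_i\beta_if(\gamma_i+\tau)+\int K(y)f^{(r)}(y+\tau)\,dy\le f^{(T)}(0).$$

So $0$ is a local extremum of $f^{(T)}$. The cost is therefore at least $\Lambda_p$, and $\Lambda_p\ge\Lambda_n$ by Lemma 2. ∎

### A.4 Proof of Lemma 3

**Lower bound.** Let $\kappa_0\le1/144$ be a small absolute constant, and put

$$\kappa=\kappa_0e^{-9L/r},\qquad a=\kappa r,\qquad b=\frac{4\pi}{3r}.$$

We prove that $\Omega(L)\ge\frac14e^{2\kappa Q}$. A shifted sine shows that $\Omega(L)\ge1$, which suffices if $a<1$. So assume $a\ge1$.

Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one, with $\Gamma_0=0$. For bounded $h$ with bounded derivative, $1\le k\le r$ and $0\le\lambda\le1/2$,

$$\mathbb Eh'(\Gamma_k)=\mathbb Eh(\Gamma_k)-\mathbb Eh(\Gamma_{k-1}),\qquad\mathbb Ee^{\lambda|\Gamma_k-k|}\le2e^{r\lambda^2}. \tag{11}$$

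The first is integration by parts, and the second follows from the moment generating function. Define

$$G(z)=\exp\Big(\frac a2+a\cosh\big(b(z-\mathrm ir/2)\big)\Big),\qquad F_k(t)=(-\mathrm i)^ke^{\mathrm it}\,\mathbb EG(t+\mathrm i\Gamma_k).$$

By (11), $F_k'=F_{k-1}$. Put $\phi(y)=\cos(b(y-r/2))$ and $\psi=a(\phi+\frac12)$, so that $\psi(0)=\psi(r)=0$. Then

$$|G(t+\mathrm iy)|=\exp\big(a/2+a\cosh(bt)\phi(y)\big),\qquad G(\mathrm iy)=e^{\psi(y)}.$$

Hence $|F_0|\le1$ on $\mathbb R$, and $|F_k(0)|=Z_k:=\mathbb Ee^{\psi(\Gamma_k)}$.

*The size of $F_r$.* For $|t|\le2L$, the number $\alpha=a\cosh(bt)$ lies in $[a,\alpha_1]$, where $\alpha_1=r/72\ge2a$. The function $\alpha\mapsto\mathbb Ee^{\alpha\phi(\Gamma_r)}$ is convex. By (11) and $\phi(y)\le-\frac12+b|y-r|$, its value at $\alpha_1$ is at most

$$2e^{-\alpha_1/2+r\alpha_1^2b^2}\le2e^{-\alpha_1/4}\le2e^{-a/2}.$$

So $|F_r(t)|\le\max(Z_r,2)$. Jensen's inequality and Taylor's formula give $\log Z_r\ge-ab^2r/2\ge-9\kappa$, whence $Z_r\ge1/2$. Thus $|F_r|\le4Z_r$ on $[-2L,2L]$.

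Since $Z_r\le e^{3a/2}$ and $r\ge144a\ge144$, the number $\mu=(4Z_r)^{1/r}$ is at most $2$. Multiply $F_r(\mu t)/(4Z_r)$ by a suitable complex number of modulus one and take the real part. This function is admissible for $\Omega(L)$, and gives

$$\Omega(L)\ge\tfrac14Z_NZ_r^{-N/r}. \tag{12}$$

*The ratios $Z_k/Z_{k-1}$.* Let $\mathbb E_k$ denote expectation under the law of $\Gamma_k$ reweighted by $e^\psi/Z_k$. This weight is at most $e^{2a}$. Jensen's inequality and (11) with $\lambda=\sqrt\kappa$ give

$$\sqrt\kappa\;\mathbb E_k|\Gamma_k-k|\le3a+\log2\le4\kappa r.$$

We have $\|\psi'\|\le5\kappa$, $\|\psi''\|\le18\kappa/r$ and $r\sqrt\kappa\ge1$. So, by (11),

$$1-Z_{k-1}/Z_k=\mathbb E_k\psi'(\Gamma_k)=\psi(k)-\psi(k-1)+O(\kappa^{3/2}),$$

with an absolute implied constant. The left side is $O(\kappa)$, so the same estimate holds for $\log(Z_k/Z_{k-1})$. Sum over $k\le N$ and over $k>N$, and use $TN/r\le Q$:

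$$\log Z_N-\frac Nr\log Z_r=\frac Tr\log Z_N-\frac Nr\log\frac{Z_r}{Z_N}=\psi(N)+O(Q\kappa^{3/2}).$$

With $\theta=bQ/2\le\pi/3$ we have $\psi(N)=2a\sin(2\pi/3-\theta)\sin\theta\ge3\kappa Q$. For small $\kappa_0$ the last display is at least $2\kappa Q$, and (12) proves the lower bound.

**Upper bound.** Fix $0<\vartheta\le1$, and put $J=\vartheta r$ and $\ell=r\log(1+1/\vartheta)$. Let $g$ be admissible for $\Omega(L)$.

*Cutoffs.* For each $\lambda\ge1$ there is a smooth $w$ with $0\le w\le1$, equal to $1$ on $[-r,r]$ and supported in $[-7\lambda\ell,7\lambda\ell]$, such that

$$\sum_{j=0}^r\binom rj\lambda^j\|w^{(j)}\|\le2^{J+1}. \tag{13}$$

To construct it, let $a_i=2\lambda r/(J+i)$ for $1\le i\le r$, so that $A=\sum a_i\le2\lambda\ell$. Start with a smooth $[0,1]$-valued function that equals $1$ for $|t|\le r+A$ and vanishes for $|t|\ge2r+A$. Convolve it with the uniform densities on all the intervals $[-a_i,a_i]$. Then $\|w^{(j)}\|\le\prod_{i\le j}a_i^{-1}$, so the sum in (13) is at most $\sum_{j\ge0}\binom{J+j}j2^{-j}=2^{J+1}$.

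*A bound in terms of $N$.* Fix a smooth nondecreasing $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi(\omega)=\chi_0(N(|\omega|-1))$, and let $H$ have Fourier transform $\chi(\omega)(\mathrm i\omega)^{-N}$.

The functions $\chi_0(y)(1+y/N)^{-N}$ and their first derivatives are bounded in $L^2$, uniformly in $N$. By Cauchy–Schwarz and Plancherel, their inverse transforms are bounded in $L^1$. An affine change of frequency preserves this norm, so $\|H\|_1\le C$.

We have $H^{(N)}=\boldsymbol\delta_0-\rho$, where $\boldsymbol\delta_0$ is the Dirac mass and $\hat\rho=1-\chi$. For $0\le k\le r$, away from the origin, $H^{(k)}$ agrees with the inverse transform of

$$m_k=\begin{cases}\chi\cdot(\mathrm i\omega)^{k-N},&k<N,\\(\chi-1)(\mathrm i\omega)^{k-N},&k\ge N.\end{cases}$$

Since $\|\chi'\|_1\le C$ and $\|\chi''\|_1\le CN$, Leibniz's rule gives $\|m_k''\|_1\le Cre^{r/N}$. Hence $|H^{(k)}(t)|\le Cre^{r/N}t^{-2}$, and

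$$\int_{|t|\ge r}|H^{(k)}|\le Ce^{r/N}.$$

Fourier inversion also gives $\|\rho^{(T)}\|\le e^{r/N}/T$. Take the cutoff with $\lambda=1$. By these bounds and (13),

$$(wH)^{(r)}=\boldsymbol\delta_0^{(T)}+U,\qquad\|U\|_1\le B:=C\,\frac rT\,e^{r/N}2^{J}.$$

The number $\mu=B^{1/r}$ is bounded by an absolute constant. If $L\ge7\mu\ell$, pair the last identity with $g(\mu t)$, which is justified by mollification. This gives $\mu^T|g^{(T)}(0)|\le C\mu^r+B$. So for an absolute constant $C_1\ge1$ and all $1\le T<r$,

$$\Omega(L)\le C_1(r/T)^{N/r}\,2^{\vartheta N}\qquad\text{if }L\ge C_1\ell. \tag{14}$$

*A bound in terms of $T$.* Apply (14) to translates of $g$, with $\vartheta=1$ and derivative order $r-j$. Since $r^{1/r}\le2$, we obtain

$$|g^{(r-j)}(t)|\le(4C_1)^j\qquad\text{for }|t|\le L-C_1r.$$

The cases $j=0$ and $j=r$ hold by admissibility. Take the cutoff with $\lambda=4C_1$. If $L\ge C_1r+7\lambda\ell$, then $\|wg\|\le1$, and $\|(wg)^{(r)}\|\le2^{J+1}$ by (13). Now (2) gives

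$$|g^{(T)}(0)|\le\pi\,2^{\vartheta T}. \tag{15}$$

Use (14) when $N\le T$, where $r/T\le2$, and use (15) otherwise. We get $\Omega(L)\le C_22^{\vartheta Q}$ whenever $L\ge C_2\ell$, for an absolute constant $C_2$. For $L\ge C_2r$, the choice $\vartheta=2e^{-L/(C_2r)}$ satisfies $\vartheta\le1$ and $\ell\le L/C_2$. ∎

### A.5 Proof of Theorem 2

We show that

$$\Omega(16n)\le\Lambda_n\quad(n\ge n_0),\qquad\Lambda_n\le\Omega(n/4)\quad(n\ge6r). \tag{16}$$

**The nodes lie in a short interval.** Let $h=S_n-2\sin(t/2)$. Its $r$-th derivative has the sign of $S_n^{(r)}$, so $h$ has at most $n+1$ zeros. Since $|S_n|\le1$ on $[t_1,t_n]$, the function $h$ alternates at the extrema of the sine in that interval. Hence $t_n-t_1\le2\pi(n+3)\le16n$.

If $g$ is admissible for $\Omega(16n)$, then $|g(t_i-\xi)|\le1$ for all $i$. Applying (8) to $g(\cdot-\xi)$ with all answers zero gives $|g^{(T)}(0)|\le\Lambda_n$. This is the first inequality.

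**The nodes span a long interval.** Consider the divided difference on $t_i,\dots,t_{i+r}$. Its coefficients alternate in sign, as do the values of $S_n$. So the sum $A$ of their absolute values satisfies

$$A=\big|S_n[t_i,\dots,t_{i+r}]\big|\le1/r!.$$

Put $\Delta=t_{i+r}-t_i$. Applying the same divided difference to the monic Chebyshev polynomial of degree $r$ on $[t_i,t_{i+r}]$ gives $1\le2(\Delta/4)^rA$. Therefore $\Delta\ge4(r!/2)^{1/r}>r$. It follows that $t_k-t_i\ge k-i-r+1$ for all $k\ge i$.

Take $j=\lceil(n-T)/2\rceil$. By (3), $t_j<\xi_{T,j}<t_{j+T}$. So $\xi_{T,j}$ is at distance at least $(n-3r)/2\ge n/4$ from both $t_1$ and $t_n$. The function $S_n(\xi_{T,j}+\cdot)$ is admissible for $\Omega(n/4)$, which gives the second inequality.

**Conclusion.** Lemma 3 and (16) give the two-sided estimate. By (2) and the Arzelà–Ascoli theorem, $\Omega(L)\downarrow\Lambda_\infty$ as $L\to\infty$, so $\Lambda_n\to\Lambda_\infty$.

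The upper estimate is bounded by an absolute constant once $n\ge Cr\log(1+Q)$. Conversely, $\Lambda_n\le A\Lambda_\infty$ forces $cQe^{-Cn/r}\le\log(2\pi A)$. Together with $n\ge r/2$, this gives $n\ge c_Ar\log(1+Q)$, where $c_A>0$ depends only on $A$. ∎

### A.6 Proof of Corollary 1

Write $\Lambda=\Lambda_n(2,r)$ and $\epsilon=(\delta/M)^{1/r}$. Interpolation at $r$ of the nodes estimates $\partial_u\mathcal L(x)$ with error $O(\delta/\epsilon+M\epsilon^{r-1})=O(\delta^{1-1/r})$. Since $|\partial_u\mathcal L(x)|\le G$, the squared term in (1) has an error of the same order. Theorem 1 handles the other term, and the upper bound follows.

For the lower bound, fix $0<\theta<\Lambda$ and $\gamma\in[-\infty,\infty]^n$. Section A.3 shows that $\Phi\ge\Lambda$ for the finite coordinates of $\gamma$. So there is $g\in W^r$ with

$$g''(0)>\theta,\qquad\|g^{(r)}\|<1,\qquad|g(\gamma_i)|<1\text{ at all finite }\gamma_i.$$

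We may take $g$ compactly supported: continue it by its Taylor polynomials of degree $r-1$ outside a large interval, and cut it off as in (9). The same $g$ then works on a neighbourhood of $\gamma$. By compactness, finitely many such functions cover all node sets.

Run any algorithm with zero answers, and select $g$ for the nodes $\gamma_i=u^\top(z_i-x)/\epsilon$. The two functions $z\mapsto\pm\delta g(u^\top(z-x)/\epsilon)$ lie in $\mathcal F_r(M)$ and are consistent with the answers. Their slopes at $x$ are $O(\delta^{1-1/r})$, uniformly over the finite family, so they are at most $G$ in absolute value for small $\delta$.

The squared terms of their losses coincide, so the losses differ by more than $2\theta\delta/\epsilon^2$. The algorithm therefore errs by at least $\theta M^{2/r}\delta^{1-2/r}$ on one of them. Letting $\theta\uparrow\Lambda$ completes the proof. ∎
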